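# A Short Convergence Proof for SPSA Clustering under Unknown but Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— Boiarov, Granichin and Hou proposed an online clustering algorithm that learns centers and covariance matrices from noisy Mahalanobis distances. We give a short proof of its convergence in the mean square, in probability and with probability one. A pigeonhole argument shows that the labels are eventually correct, and two one-step inequalities then give convergence. Centers and covariance matrices are updated together, and no lower bound on the estimated eigenvalues is assumed. The published statement needs corrections. We take its hypotheses in a form no stronger than its original proof uses, and give counterexamples to two weaker readings.**

***Index Terms*— Clustering, mixture model, SPSA, bounded disturbances, conditional Borel–Cantelli lemma.**

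## I. Introduction

An online clustering method uses its current estimates to label a new point, and then uses that label to change the estimates. This feedback is the main difficulty in a convergence proof. It is harder to control when the metric is also learned and the distances are observed with noise.

Stochastic approximation goes back to Robbins and Monro [1] and to Kiefer and Wolfowitz [2]. In Spall's simultaneous perturbation method (SPSA) [3], one difference along a random direction replaces the gradient. Such randomization also averages out disturbances that are not centered [4]. Recent general convergence theorems are given in [5].

Online $k$-means with exact observations is analyzed in [6], [7]. Granichin and Izmakova [8] treated a randomized version with noisy observations. Boiarov, Granichin and Hou [9] added the estimation of covariance matrices, and this work was continued in [10]. A related result for few-shot learning [11] is deduced from a general SPSA theorem.

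The proof in [9] first fixes the matrices. It studies the labels through subsequences, and the centers through mean value expansions and bias estimates. It then fixes the centers to study the matrices. The joint recursion is not analyzed.

In this paper we give a shorter argument for [9, Theorem 1] that covers the joint recursion. We keep the plan of [9], which treats the labels first and the squared error second. The new step is a covering argument that gives the correct labels and all the needed bounds at once. The other ingredients are standard: the exactness of central differences for quadratics, the restriction of a recursion to a good event (used for $k$-means in [6]), a numerical lemma of the kind found in [12], and the supermartingale device of [13].

Section II describes the model. Section III gives the algorithm and the theorem, and compares the statement with that of [9]. Section IV contains two counterexamples and Section V concludes. The proof is in the Appendix.

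## II. Problem Statement

Write $1..k=\{1,\ldots,k\}$. A distribution $\mathrm P$ is carried by a set $\mathbb X\subset\mathbb R^d$, which is the disjoint union of classes $\mathbf X_1^\star,\ldots,\mathbf X_k^\star$. Class $i$ has probability $p_i>0$, mean $\theta_i^\star$ and positive definite covariance matrix $\Gamma_i^\star$. The task is to estimate $\Theta^\star=(\theta_1^\star,\ldots,\theta_k^\star)$ and $\Gamma^\star=(\Gamma_1^\star,\ldots,\Gamma_k^\star)$.

The penalty function is
$$q(\theta,\Gamma,\mathbf x)=(\mathbf x-\theta)^{\mathrm T}\Gamma^{-1}(\mathbf x-\theta).$$
As in [9], the number
$$d_{\max}=\max_{i\in1..k}\ \sup_{\mathbf x\in\mathbf X_i^\star}q(\theta_i^\star,\Gamma_i^\star,\mathbf x)$$
is finite, so $\mathbb X$ is bounded. We use the Euclidean norm for vectors and the Frobenius norm for matrices.

## III. SPSA Clustering

Fix positive sequences $\alpha_n,\beta_n,\omega_n$, a natural number $\lambda$, and initial estimates $\widehat\Theta^0,\widehat\Gamma^0$. At step $n$ the algorithm receives a point $\mathbf x^n$ and draws $\Delta^n$ uniformly from $\{-1,1\}^d$. The label $l_n$ is the first index $l$ minimizing $q(\widehat\theta_l^{n-1},\widehat\Gamma_l^{n-1},\mathbf x^n)+v_l^n$, where $v_l^n$ is noise. For every $l$ put
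$$y_{l,\pm}^n=q(\widehat\theta_l^{n-1}\pm\beta_n\Delta^n,\widehat\Gamma_l^{n-1},\mathbf x^n)+v_{l,\pm}^n,$$
$$s_l^n=\frac{y_{l,+}^n-y_{l,-}^n}{2\beta_n}\Delta^n,\qquad T_l^n=(\widehat\theta_l^{n-1}-\mathbf x^n)(\widehat\theta_l^{n-1}-\mathbf x^n)^{\mathrm T}-\widehat\Gamma_l^{n-1}.$$
Only the estimates with index $l=l_n$ change:
$$\widehat\theta_l^n=\widehat\theta_l^{n-1}-\alpha_ns_l^n,\qquad \widehat\Gamma_l^n=\widehat\Gamma_l^{n-1}+\gamma_nT_l^n,\qquad \gamma_n=\omega_n/n.\tag{1}$$
For $n\le\lambda$ the identity matrix replaces $\gamma_nT_l^n$. The estimated matrices are taken to be positive definite, so that $q$ is defined. This is automatic if the initial ones are and $\gamma_n<1$ for $n>\lambda$.

We make three assumptions.

**As1.** The noises $v_l^n$ and $v_{l,\pm}^n$ are at most $c_v$ in absolute value.

**As2.** A Borel set of symmetric positive definite matrices, called *admissible*, is given. Their eigenvalues are at most $C_\lambda$.

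**As3.** There is $\rho>d_{\max}+c_v$ such that no ellipsoid $\{\mathbf x:q(\theta,\Gamma,\mathbf x)\le\rho\}$ with admissible $\Gamma$ meets two classes.

Let $\mathscr F_n$ be generated by $\mathbf x^m,\Delta^m$ for $m\le n$ and by the noises of steps $1,\ldots,n+1$. Write $\mathrm E_n=\mathrm E(\,\cdot\mid\mathscr F_n)$ and $q_n=q(\widehat\theta_{l_n}^{n-1},\widehat\Gamma_{l_n}^{n-1},\mathbf x^n)$.

**Theorem 1.** Suppose that As1–3 hold and that

1. the points $\mathbf x^n$ are independent with distribution $\mathrm P$;
2. for each $n$, the objects $\mathscr F_{n-1}$, $\mathbf x^n$ and $\Delta^n$ are mutually independent;
3. $\sum_n\alpha_n=\infty$, $\alpha_n\to0$, $\beta_n\to0$, $\alpha_n/\beta_n^2\to0$ and $\omega_n\to1$.

Let $A$ be any event on which all $\widehat\Gamma_l^n$ are admissible for large $n$ and
$$\limsup_{n\to\infty}q_n\le d_{\max}+c_v.\tag{2}$$
Then the following hold after a random renumbering of the estimates that does not depend on $n$.

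**(a)** $\widehat\Theta^n\to\Theta^\star$ and $\widehat\Gamma^n\to\Gamma^\star$ in probability on $A$.

**(b)** If $\sum_n\alpha_n^2/\beta_n^2<\infty$, then $\widehat\Theta^n\to\Theta^\star$ almost surely on $A$.

**(c)** Suppose that, for some nonrandom $N_0$, the matrices are admissible on $A$ for all $n\ge N_0$ and $Q=\sup_{n>N_0}q_n$ is integrable on $A$. Then $\mathrm E\{\mathbf 1_A\|\widehat\Theta^n-\Theta^\star\|^2\}\to0$.

The three conclusions of [9, Theorem 1] correspond to an event $A$ of probability one. The condition $\sum_n\alpha_n\beta_n^2<\infty$ imposed there is not needed. The printed statement cannot be taken word for word, and we have made it precise in four places.

- *Model.* A finite $d_{\max}$ excludes exactly Gaussian components, and the proof in [9] uses compactness. We allow any bounded classes, including truncated Gaussians. The true parameters are the class means and covariances.

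- *Numbering.* The hypotheses do not depend on how the classes are numbered, so the limit can be identified only up to a permutation.

- *Separation.* As printed, the conclusion of As3 in [9] concerns the pair $(\theta_j,\Gamma_j)$ of another class, and it fails at the true parameters. The intended meaning is that $q(\theta,\Gamma,\cdot)\le d_{\max}$ at a point of one class forces $q(\theta,\Gamma,\cdot)>d_{\max}+2c_v$ on the other classes. The proof in [9] applies this knowing only that $q<d_{\max}+\frac43c_v$ at that point, with $c_v>0$. The form used there implies our As3. See Section IV-A.

- *Sense of (2).* This is a relation between random variables, and [9] does not specify its sense. Parts (a) and (b) take it pathwise. The integrability in (c) amounts to taking it in the mean:
$$\mathrm E\{\mathbf 1_A(\sup\nolimits_{m>n}q_m-d_{\max}-c_v)_+\}\to0.$$
The proof in [9] uses a uniform bound on $\nabla_\theta q$ along the estimates. That is stronger, because $q\le C_\lambda\|\nabla_\theta q\|^2/4$. See Section IV-B.

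## IV. Examples

The proof does not depend on these examples. In both, $d=1$, $\beta_n=n^{-1/4}$ and the noise is zero, so As1 holds with any $c_v$.

### A. The separation level

The first part of the proof in [9] keeps the matrices fixed. Our argument for the centers covers that variant too. For it, the printed level $d_{\max}$ is not enough.

Let $\mathrm P$ be uniform on four points, with classes $\{-11,-9\}$ and $\{9,11\}$. Fix both matrices at their true value $1$, so $d_{\max}=1$, and take $c_v=120$. If $q\le1$ at a point of one class, then $q\ge17^2>d_{\max}+2c_v$ on the other.

Start from centers $0$ and $100$ with $\alpha_n=1/(2n)$. The first center receives every point and equals the sample mean, so it tends to $0$. Thus $\limsup q_n=121=d_{\max}+c_v$, but neither center converges to a class mean.

### B. Mean-square convergence

The proviso in (c) cannot be deleted, even when $A$ has probability one. Let $k=1$ and let $\mathrm P$ be uniform on $[-1,1]$, so $d_{\max}=3$. In this example time is a subscript. Take $\lambda=1$, $\widehat\Gamma_0=1$, $\omega_n=n/(n-1)$ for $n\ge2$, $\alpha_1=1/2$, $\alpha_2=1$, and $\alpha_n=1/(2n-4)$ for $n\ge3$.

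Put $S_n=\sum_{m=2}^n(x_m-\widehat\theta_{m-1})^2$. Then $\widehat\theta_1=x_1$, $\widehat\theta_2=x_2$, and
$$\widehat\Gamma_n=\frac{S_n}{n-1}\quad(n\ge2),\qquad \widehat\theta_n=\widehat\theta_{n-1}+\frac{x_n-\widehat\theta_{n-1}}{S_{n-1}}\quad(n\ge3).$$

Each term of $S_n$ is at least $1/4$ with conditional probability at least $1/2$. The strong law for bounded martingale differences gives $\liminf\widehat\Gamma_n\ge1/8$. Once $S_{n-1}\ge1$, step $n$ multiplies the distance from the center to $[-1,1]$ by at most $1-1/S_{n-1}$. Hence $S_n=O(n)$, and this distance tends to zero. So $\limsup\widehat\Gamma_n\le4$ and $\limsup q_n\le32$. With admissible set $(0,5]$ and $c_v=29$, we can take $A$ of probability one.

Now let $B=\{|x_3-x_2|\ge3/2\}$. Integration over $x_1$ shows that
$$\widehat\theta_3=x_2+(x_3-x_2)/(x_2-x_1)^2$$
is not square integrable on $B$. On $B$ we have $S_3>2$, so $|\widehat\theta_n|\ge(|\widehat\theta_{n-1}|-1)/2$ for $n\ge4$. Therefore $\mathrm E|\widehat\theta_n|^2=\infty$ for every $n\ge3$.

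## V. Conclusion

Convergence of SPSA clustering follows from one covering argument and two one-step inequalities. No mean value expansions, bias estimates or likelihood theory are needed.

The result is the theorem of [9] with the corrections listed in Section III. The examples do not settle two borderline readings, and we do not claim them. The first keeps the printed separation level $d_{\max}$ while the matrices adapt. The second drops the integrability of $Q$ while requiring admissibility at every step.

## VI. Appendix

We use two textbook facts [14, Chs. 11–12]. A nonnegative supermartingale converges almost surely. By Lévy's conditional Borel–Cantelli lemma, if $B_n\in\mathscr F_n$, then $\sum_n\mathrm E_{n-1}\mathbf 1_{B_n}<\infty$ almost surely on the event that only finitely many $B_n$ occur.

**Lemma 1.** Let $u_n\ge0$ satisfy $u_n\le(1-a_n)u_{n-1}+o(a_n)$, where $0<a_n\to0$ and $\sum_na_n=\infty$. Then $u_n\to0$.

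*Proof:* For $\varepsilon>0$ and large $n$ we have $u_n-\varepsilon\le(1-a_n)(u_{n-1}-\varepsilon)$. The products of the factors $1-a_n$ tend to zero, so $\limsup u_n\le\varepsilon$. ∎

*Proof of Theorem 1:* Since $q$ is quadratic in $\theta$,
$$s_l^n=2\Delta^n(\Delta^n)^{\mathrm T}(\widehat\Gamma_l^{n-1})^{-1}(\widehat\theta_l^{n-1}-\mathbf x^n)+\frac{v_{l,+}^n-v_{l,-}^n}{2\beta_n}\Delta^n.\tag{3}$$

**(1) The labels are eventually correct.** Fix $r$ with $d_{\max}+c_v<r<\rho$, and put
$$U_l^n=\{\mathbf x\in\mathbb X:q(\widehat\theta_l^n,\widehat\Gamma_l^n,\mathbf x)\le r\},\qquad R=\operatorname{diam}\mathbb X+\sqrt{C_\lambda r}.$$
Choose $0<\delta<\min_ip_i$ so that all eigenvalues of every $p_i\Gamma_i^\star$ are at least $2\delta R^2$. Say that a permutation $\pi$ *matches* step $n$ if all $\widehat\Gamma_l^n$ are admissible and
$$\mathrm P(\mathbf X_i^\star\setminus U_{\pi(i)}^n)\le\delta,\qquad i\in1..k.$$

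On $A$, condition (2) gives $\mathbf x^{n+1}\in U_{l_{n+1}}^n$ for large $n$. The point $\mathbf x^{n+1}$ is independent of $\mathscr F_n$, so Lévy's lemma yields $\mathrm P(\mathbb X\setminus\bigcup_lU_l^n)\to0$ almost surely on $A$. For large $n$ this mass is at most $\delta$, so each of the $k$ classes meets one of the $k$ sets $U_l^n$. By As3, none of these sets meets two classes. Hence each class meets exactly one of them, and a unique permutation $\pi_n$ matches step $n$.

At any matched step, for all $l$ and all $\mathbf x\in\mathbb X$,
$$\|\widehat\theta_l^n-\mathbf x\|\le R,\qquad(\delta R^2/r)I\preceq\widehat\Gamma_l^n\preceq C_\lambda I.\tag{4}$$
The first bound holds because $U_l^n$ is nonempty and $\widehat\Gamma_l^n$ is admissible. For the lower matrix bound, let $l=\pi(i)$ and let $u$ be a unit eigenvector of $\widehat\Gamma_l^n$ with eigenvalue $\mu$. On $U_l^n$ we have $\langle u,\mathbf x-\widehat\theta_l^n\rangle^2\le r\mu$. Therefore
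$$2\delta R^2\le p_iu^{\mathrm T}\Gamma_i^\star u\le\int_{\mathbf X_i^\star}\langle u,\mathbf x-\widehat\theta_l^n\rangle^2\,\mathrm P(d\mathbf x)\le r\mu+\delta R^2.$$

By (3) and (4), the increments in (1) are eventually $O(\alpha_n/\beta_n)$ and $O(\gamma_n)$ on $A$, and both tend to zero. The function $q$ is uniformly continuous on the range (4). So for large $n$ the set $U_l^n\cup U_l^{n+1}$ lies in the ellipsoid $\{q(\widehat\theta_l^n,\widehat\Gamma_l^n,\cdot)\le\rho\}$, which meets only one class. Thus $\pi_n$ is eventually constant, and its final value $\pi$ is the renumbering in the theorem. Since $\mathbf x^n\in U_{l_n}^{n-1}$, for large $n$ we also have
$$l_n=\pi(i)\iff\mathbf x^n\in\mathbf X_i^\star,\qquad i\in1..k.\tag{5}$$

**(2) The errors contract.** Now fix a nonrandom $N\ge\lambda$ and a nonrandom permutation $\pi$. For $n\ge N$, let $H_n\in\mathscr F_n$ be the event that $\pi$ matches steps $N,\ldots,n$ and (5) holds at steps $N+1,\ldots,n$. These events decrease to an event $H(N,\pi)$. By part (1), the countably many events $H(N,\pi)$ cover $A$ up to a null set. It therefore suffices to prove (a) and (b) on each of them.

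Fix $i$, let $l=\pi(i)$, and put
$$e_n=\widehat\theta_l^n-\theta_i^\star,\qquad G_n=\widehat\Gamma_l^n-\Gamma_i^\star,\qquad\chi_n=\mathbf 1\{\mathbf x^n\in\mathbf X_i^\star\}.$$
By (1), (5) and the inclusion $H_n\subset H_{n-1}$, for $n>N$,
$$\begin{aligned}
z_n&:=\mathbf 1_{H_n}\|e_n\|^2\le\mathbf 1_{H_{n-1}}\|e_{n-1}-\alpha_n\chi_ns_l^n\|^2,\\
w_n&:=\mathbf 1_{H_n}\|G_n\|^2\le\mathbf 1_{H_{n-1}}\|G_{n-1}+\gamma_n\chi_nT_l^n\|^2.
\end{aligned}\tag{6}$$
The right-hand sides no longer involve the label $l_n$.

Let $K$ denote nonrandom constants. On $H_{n-1}$, (3) and (4) give $\|s_l^n\|\le K/\beta_n$ and $\|T_l^n\|,\|G_{n-1}\|\le K$. The noises of step $n$ are $\mathscr F_{n-1}$-measurable, $\mathrm E\Delta^n=0$, and $\mathrm E\Delta^n(\Delta^n)^{\mathrm T}=I$. So condition 2 gives, on $H_{n-1}$,
$$\mathrm E_{n-1}\chi_ns_l^n=2p_i(\widehat\Gamma_l^{n-1})^{-1}e_{n-1},\qquad\mathrm E_{n-1}\chi_nT_l^n=p_i(e_{n-1}e_{n-1}^{\mathrm T}-G_{n-1}).$$
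Expanding the squares in (6), we obtain
$$\mathrm E_{n-1}z_n\le(1-4p_i\alpha_n/C_\lambda)z_{n-1}+K\alpha_n^2/\beta_n^2,\tag{7}$$
$$\mathrm E_{n-1}w_n\le(1-2p_i\gamma_n)w_{n-1}+K\gamma_n(z_{n-1}+\gamma_n).\tag{8}$$

The variables $z_n,w_n$ are bounded by (4), so we may take expectations. Since $\alpha_n^2/\beta_n^2=o(\alpha_n)$, Lemma 1 and (7) give $\mathrm Ez_n\to0$. Since $\gamma_n\sim1/n$, Lemma 1 and (8) then give $\mathrm Ew_n\to0$. This proves (a).

Under the condition of (b), (7) shows that $z_n+K\sum_{m>n}\alpha_m^2/\beta_m^2$ is a nonnegative supermartingale. So $z_n$ converges almost surely, and its limit is zero because $\mathrm Ez_n\to0$. This proves (b).

**(3) The errors are dominated.** Almost surely every class is sampled infinitely often. By (5), on $A$ every center is then selected infinitely often. Given $n\ge N_0$ and $l=\pi(i)$, let $m>n$ be the next step with $l_m=l$. The center does not move before that step, so $\|\widehat\theta_l^n-\mathbf x^m\|^2\le C_\lambda q_m\le C_\lambda Q$. Hence, almost surely on $A$,
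$$\|\widehat\theta_l^n-\theta_i^\star\|^2\le2C_\lambda Q+2(\operatorname{diam}\mathbb X)^2.$$
Now (c) follows from (a) by dominated convergence. ∎

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, no. 3, pp. 400–407, 1951.

[2] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, no. 3, pp. 462–466, 1952.

[3] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, pp. 332–341, 1992.

[4] O. N. Granichin, "Randomized algorithms for stochastic approximation under arbitrary disturbances," *Autom. Remote Control*, vol. 63, no. 2, pp. 209–219, 2002.

[5] R. L. Karandikar and M. Vidyasagar, "Convergence rates for stochastic approximation: Biased noise with unbounded variance, and applications," arXiv:2312.02828, 2023.

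[6] C. Tang and C. Monteleoni, "Convergence rate of stochastic $k$-means," arXiv:1611.05132, 2016.

[7] S. Dasgupta, G. Mahajan and G. So, "Convergence of online $k$-means," arXiv:2202.10640, 2022.

[8] O. Granichin and O. Izmakova, "A randomized stochastic approximation algorithm for self-learning," *Autom. Remote Control*, vol. 66, no. 8, pp. 1239–1248, 2005.

[9] A. Boiarov, O. Granichin and W. Hou, "Simultaneous perturbation stochastic approximation for clustering of a Gaussian mixture model under unknown but bounded disturbances," *Proc. IEEE Conf. on Control Technology and Applications*, 2017.

[10] A. A. Boiarov and O. N. Granichin, "Stochastic approximation algorithm with randomization at the input for unsupervised parameters estimation of Gaussian mixture model with sparse parameters," *Autom. Remote Control*, vol. 80, no. 8, pp. 1403–1418, 2019.

[11] A. Boiarov, O. Granichin and O. Granichina, "Simultaneous perturbation stochastic approximation for few-shot learning," *Proc. European Control Conf.*, 2020, arXiv:2006.05152.

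[12] B. T. Polyak, *Introduction to Optimization*. New York: Optimization Software, 1987.

[13] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[14] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
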